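# Sharp limits on microclustering for random partitions with fixed cluster weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Benedetto, Caron and Teh obtained random partitions with sublinear cluster sizes and power-law proportions by giving each cluster a weight and a birth time. We determine how far this construction can be pushed when weights and birth times are arbitrary. Our lower bounds hold whenever items choose among the existing clusters in proportion to fixed positive weights, provided that there are infinitely many clusters and the first is infinite. If the mean cluster size is asymptotically at least $\mu>1$, then the upper limit of the largest size divided by $\log n$ is at least an explicit constant $c(\mu)$. Doubly exponential births attain this constant. The possible almost sure limits of the empirical size distribution are exactly the mixtures of geometric laws. If the first cluster has size $n^{a+o(1)}$ and there are $n^{b+o(1)}$ clusters, with $0<a,b\le1$, then the possible positive tail indices of the limit are exactly those not exceeding $b/a$. For homogeneous completely random measures with superlogarithmic cluster growth, no limit laws occur beyond those of the original model.

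## 1 Introduction

Random partitions serve as priors in clustering and record linkage, and as generators of growing networks. Let $\Pi$ be a random partition of $\mathbb N$ and $\Pi_n$ its restriction to $\{1,\dots,n\}$. Write $K_n$ for the number of clusters of $\Pi_n$, $m_{n,j}$ for the size of the $j$th cluster to appear, and $M_n=\max_jm_{n,j}$. A model is commonly judged by the growth of these quantities and by the limiting proportion of clusters of each size.

In an exchangeable partition, every cluster is a singleton or grows linearly [13]. Miller et al. [15] asked for models with $M_n=o(n)$, a property they named microclustering. Di Benedetto, Caron and Teh [9] obtained sublinear cluster sizes by letting the atoms of a completely random measure (CRM) become available one after another. Under moment and regular variation assumptions, with indices $\xi>0$ and $\sigma\in(0,1)$, their results give almost surely
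$$
m_{n,j}=n^{\frac1{1+\xi}+o(1)},\qquad K_n=n^{\frac{\sigma+\xi}{1+\xi}+o(1)},\qquad
\frac{\#\{j:m_{n,j}=r\}}{K_n}\to\frac{\sigma\,\Gamma(r-\sigma)}{r!\,\Gamma(1-\sigma)}. \tag{1.1}
$$

The clusters in (1.1) are still polynomially large, and the proportions are those of the two-parameter Chinese restaurant process. One might hope that another choice of random measure would give much smaller clusters, or any prescribed proportions.

This article finds the exact extent of such improvements. We consider all partitions with fixed positive cluster weights that have infinitely many clusters, the first of which is infinite. This class contains the construction of [9] for every locally finite atomic measure with infinitely many atoms. Within it, the following hold almost surely.

- If $\liminf n/K_n\ge\mu>1$, then $\limsup M_n/\log n\ge c(\mu)$, with $c(\mu)$ given by (4.1).
- Every limit of the empirical size distribution is a mixture of geometric laws.
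- If $m_{n,1}=n^{a+o(1)}$ and $K_n=n^{b+o(1)}$ with $a,b>0$, then any such limit is concentrated at $1$ or has a tail at least of order $r^{-b/a}$.

All three statements are sharp, and the extremal examples come from the construction of [9].

Section 2 recalls that construction. Section 3 defines the larger class and embeds it in continuous time. Section 4 gives the lower bounds and the matching models, and Section 5 applies them to random graphs. Earlier work is discussed in Section 6. The longer proofs are in the Appendix.

## 2 Background material

### 2.1 Birth-time partitions

Let $W=\sum_j\omega_j\delta_{\vartheta_j}$ be a deterministic or random measure on $\mathbb R_+$ that is finite on bounded sets and has infinitely many atoms. Given $W$, the atoms emit items independently, atom $j$ at the points of a Poisson process of rate $\omega_j$ on $(\vartheta_j,\infty)$. Number the items by time of emission and group them by atom. We call the result the *birth-time partition* driven by $W$.

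In [9], $W$ is a homogeneous CRM, written $W\sim\mathrm{CRM}(\alpha,\rho)$. This means that the pairs $(\omega_j,\vartheta_j)$ form a Poisson process whose intensity $\rho(d\omega)\alpha(d\theta)$ has infinite mass. Here $\alpha$ is diffuse and locally finite, and $\psi(t)=\int(1-e^{-\omega t})\rho(d\omega)$ is finite. The assumptions behind (1.1) are as follows.

- **(A1)** $\int\omega\,\rho(d\omega)$ and $\int\omega^2\rho(d\omega)$ are finite.
- **(A2)** $\bar\rho(x)=\rho((x,\infty))$ is regularly varying at $0$ with index $-\sigma$.
- **(A3)** $\alpha([0,t])$ is regularly varying at infinity with index $\xi$, and $\alpha$ has a continuous monotone density.

We assume none of them unless we say so.

### 2.2 Limit laws

We say that $\Pi$ has a *limit law* if the limits
$$
q_r=\lim_{n\to\infty}\frac{\#\{j:m_{n,j}>r\}}{K_n},\qquad r\ge0,
$$
exist. We then write $q_r=\Pr(S>r)$ for a variable $S$ with values in $\{1,2,\dots,\infty\}$. This is a property of the sample path, so the law of $S$ may be random.

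The law in (1.1) is the *Sibuya law*, for which $q_r=\prod_{i=1}^r(1-\sigma/i)$. We include the endpoints $\sigma=0$, where $S=\infty$, and $\sigma=1$, where $S=1$.

Throughout, $\Gamma_r$ is a sum of $r$ independent standard exponential variables, and $\Gamma_0=0$. A Poisson variable with mean $x\in[0,\infty]$ is denoted by $\mathrm{Poi}(x)$.

## 3 Partitions with fixed weights

### 3.1 Definition and examples

Let $1=f_1<f_2<\cdots$ be the least elements of the clusters. We call these items *founders* and all other items *repeats*. Our lower bounds use two assumptions.

- **(W1)** There are random weights $\omega_1,\omega_2,\ldots>0$ such that, given $(f_j,\omega_j)_{j\ge1}$, the repeats choose their clusters independently. Repeat $n$ joins cluster $j\le K_n$ with probability $\omega_j/(\omega_1+\dots+\omega_{K_n})$.
- **(W2)** Almost surely, $K_n\to\infty$ and $m_{n,1}\to\infty$.

The joint law of the founders and the weights is otherwise arbitrary.

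**Proposition 1.** *Every birth-time partition satisfies (W1) and (W2). Its weights are the masses of the atoms of $W$ in order of first emission.*

*Proof.* Condition on $W$ and on the first emission times $T_1<T_2<\cdots$, and relabel the atoms accordingly. The later emissions form independent Poisson processes of rates $\omega_j$ on $(T_j,\infty)$. Condition also on their superposition, which determines the $f_j$. The labels of its points are independent, and a point at time $t$ has label $j$ with probability proportional to $\omega_j\mathbf 1_{T_j<t}$. This gives (W1). Each atom emits infinitely many items, which gives (W2). ∎

The same argument, with all birth times equal to zero, covers exchangeable partitions with infinitely many clusters and no singletons.

The preferential attachment partitions of Bloem-Reddy and Orbanz also satisfy (W1). By [6, Theorem 2], given the founders and certain beta variables $\Psi_j$, a repeat chooses cluster $j$ out of $k$ with probability $\Psi_j\prod_{i=j+1}^k(1-\Psi_i)$. One can therefore take $\omega_j=\Psi_j/\prod_{i=2}^j(1-\Psi_i)$.

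The requirement that the first cluster be infinite cannot be dropped.

**Example 2.** Take $f_j=2j-1$ and $\omega_j=(j!)^2$. Item $2j$ misses cluster $j$ with probability at most $2/j^2$. Almost surely, therefore, $M_n$ is bounded and all but finitely many clusters are pairs. The conclusions of Theorems 3 and 5 below both fail for this partition.

### 3.2 Continuous-time embedding

Assume (W1) and (W2), and condition on $(f_j,\omega_j)_{j\ge1}$. Let $P_1,P_2,\dots$ be independent unit-rate Poisson processes. Set $T_1=0$ and
$$
T_{k+1}=\inf\Big\{t\ge T_k:\ \sum_{j\le k}P_j\big(\omega_j(t-T_j)\big)\ge f_{k+1}-k-1\Big\}.
$$
Cluster $j$ is founded at time $T_j$ and has size $X_j(t)=1+P_j(\omega_j(t-T_j))$ at time $t\ge T_j$. Simultaneous items are ordered with the repeat first and then the founders by index. Note that $T_j$ is a function of $P_1,\dots,P_{j-1}$.

Suppose that $k$ clusters are present. By lack of memory, the next repeat arrives after an exponential time of rate $\omega_1+\dots+\omega_k$ and chooses its cluster as in (W1), independently of the past. The resulting partition thus has the conditional law of $\Pi$.

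Moreover, $T_k\to\infty$ almost surely. Otherwise all items would arrive in bounded time and the first cluster would be finite.

Let $N(t)$ and $K(t)$ be the numbers of items and of clusters at time $t$, and put
$$
A(t)=\sum_j\omega_j(t-T_j)_+ .
$$
This function is piecewise linear, with right derivative $A'(t)=\sum_{j\le K(t)}\omega_j$. Its increments between consecutive repeats are independent standard exponentials. By the law of large numbers, almost surely,
$$
N(t)-K(t)\sim A(t),\qquad X_1(t)\sim\omega_1t. \tag{3.1}
$$

## 4 Lower bounds and extremal models

### 4.1 The largest cluster

Let $h(z)=z\log z-z+1$. For $\mu>1$ define
$$
c(\mu)=\max_{z>1}\ \frac{z}{h(z)}\exp\Big\{-\frac1{(\mu-1)h(z)}\Big\},\qquad
c_0(\mu)=\frac1{\log\frac{\mu}{\mu-1}}. \tag{4.1}
$$
The expression being maximized vanishes as $z\to1$ and as $z\to\infty$, locally uniformly in $\mu$. Hence the maximum is attained and $c$ is continuous.

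**Theorem 3.** *Assume (W1) and (W2), and suppose that $\liminf n/K_n\ge\mu>1$ almost surely. Then almost surely*
$$
\limsup_{n\to\infty}\frac{M_n}{\log n}\ge c(\mu).
$$
*If also $\sup_k(\omega_1+\dots+\omega_k)/k<\infty$ almost surely, then $c(\mu)$ can be replaced by $c_0(\mu)$. This extra condition holds for birth-time partitions driven by a homogeneous CRM satisfying (A1).*

Both constants are best possible.

**Proposition 4.** *Let $\mu>1$.*

*(a) The birth-time partition driven by*
$$
W=(\mu-1)\sum_{j\ge3}(\log j)\,\delta_{\log\log j}
$$
*satisfies $n/K_n\to\mu$ and $M_n/\log n\to c(\mu)$ almost surely.*

*(b) The birth-time partition driven by $W\sim\mathrm{CRM}(e^\theta d\theta,\delta_{\mu-1})$ satisfies $n/K_n\to\mu$ and $\limsup M_n/\log n=c_0(\mu)$ almost surely.*

To compare the constants, put $\kappa=\mu-1$. Differentiation shows that
$$
c_0(\mu)=\max_{z>1}\frac{z}{h(z)+1/\kappa}, \tag{4.2}
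$$
with the maximum at $z=1+1/\kappa$. Since $e^{-v}<1/(1+v)$ for $v>0$, it follows that $c(\mu)<c_0(\mu)$. For example, $c(2)\approx1.094$ and $c_0(2)\approx1.443$.

With $v=1/(\kappa h(z))$ we have $c(\mu)=\kappa\max_z zve^{-v}$. The bounds $1<z\le1+\sqrt{2h(z)}+2h(z)$ then give $c(\mu)\sim\mu/e$ as $\mu\to\infty$, whereas $c_0(\mu)\sim\mu$. Homogeneous CRMs satisfying (A1) are thus never optimal, and for large $\mu$ they lose a factor close to $e$.

### 4.2 Proportions of clusters of a given size

**Theorem 5.** *Assume (W1) and (W2). Almost surely, if $\Pi$ has a limit law, then there is a probability measure $\nu$ on $[0,1]$ such that*
$$
q_r=\int x^r\,\nu(dx),\qquad r\ge0. \tag{4.3}
$$
*Conversely, every such $\nu$ arises from a birth-time partition. If $\nu$ gives no mass to $\{0,1\}$, then $W$ can be taken to be a homogeneous CRM with $\alpha(d\theta)=e^\theta d\theta$.*

In particular, the limiting proportions $\Pr(S=r)=\int x^{r-1}(1-x)\,\nu(dx)$ are nonincreasing in $r$, and $\Pr(S=2)\le1/4$. No choice of $W$ gives a limit law in which pairs outnumber singletons.

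### 4.3 Growth rates and power laws

Polynomial growth restricts the limit law further. For $\beta>0$ and a random variable $C$ with values in $[0,\infty]$, define the mixed Poisson variable
$$
Y_{\beta,C}=\mathrm{Poi}\big(C\,(U^{-1/\beta}-1)\big),
$$
where $U$ is uniform on $(0,1)$ and independent of $C$. Taking $\Gamma_r$ independent of both, we have for $r\ge1$
$$
\Pr(Y_{\beta,C}\ge r)=\Pr\big(\Gamma_r\le C(U^{-1/\beta}-1)\big)=\mathbb E\big[(1+\Gamma_r/C)^{-\beta}\big]. \tag{4.4}
$$

**Theorem 6.** *(a) Assume (W1) and (W2), and let $\beta>0$. Almost surely, if $\Pi$ has a limit law and $\limsup\log K_n/\log m_{n,1}\le\beta$, then the limit law is that of $1+Y_{\beta,C}$ for some $C$. In that case either $S=1$ or $\inf_{r\ge1}r^\beta q_r>0$.*

*(b) Let $a,b\in(0,1]$ and $\beta=b/a$, and let $C$ be arbitrary. There is a partition satisfying (W1) and (W2) that almost surely has the limit law of $1+Y_{\beta,C}$ and*
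$$
m_{n,j}=n^{a+o(1)}\ \text{ for each } j,\qquad K_n=n^{b+o(1)},\qquad M_n=n^{\max(a,1-b)+o(1)}. \tag{4.5}
$$
*If $\Pr(C>0)>0$, there is also a birth-time partition that satisfies (4.5) and whose limit law is that of $Y_{\beta,C}$ conditioned to be positive.*

The exponent of $M_n$ in (4.5) is the smallest possible, because $M_n\ge\max(m_{n,1},n/K_n)$. These models have the microclustering property whenever $a<1$.

**Corollary 7 (Range of exponents).** *For $a,b\in(0,1]$ and $\gamma>0$, the following are equivalent.*

1. *$\gamma\le b/a$.*
2. *Some partition satisfying (W1) and (W2) has almost surely $m_{n,1}=n^{a+o(1)}$, $K_n=n^{b+o(1)}$ and a limit law with $q_r\asymp r^{-\gamma}$.*
3. *Some birth-time partition has these properties.*

*Proof.* Proposition 1 shows that 3 implies 2, and Theorem 6(a) shows that 2 implies 1.

Assume 1, and put $\beta=b/a$ and $V=U^{-1/\beta}-1$. If $\gamma=\beta$, take $C=1$. If $\gamma<\beta$, take $\Pr(C>x)=x^{-\gamma}$ for $x\ge1$, and note that $\mathbb EV^\gamma<\infty$. In both cases $\Pr(CV\ge x)\asymp\min(1,x^{-\gamma})$. Hence $\Pr(Y_{\beta,C}\ge r)\asymp\mathbb E\min(1,\Gamma_r^{-\gamma})\asymp r^{-\gamma}$, and Theorem 6(b) gives 3. ∎

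The family (1.1) occupies only the surface $b=1-a+a\gamma$, $\gamma<1$, of this three-dimensional region. Its limit law, however, is the only one that a homogeneous CRM can produce once the clusters grow faster than $\log n$.

**Proposition 8.** *Let $\Pi$ be driven by $W\sim\mathrm{CRM}(\alpha,\rho)$. Suppose that almost surely $\log K_n=o(m_{n,1})$ and $\Pi$ has a limit law. Then this law is Sibuya with some deterministic parameter $\sigma\in[0,1]$. If $\sigma<1$, then (A2) holds.*

The growth condition cannot be weakened to $\log K_n=O(m_{n,1})$, since the homogeneous models of Theorem 5 satisfy that weaker condition.

## 5 Random multigraphs and random trees

Pairing items $2i-1$ and $2i$ turns a partition into a multigraph whose vertices are the clusters [6, 9]. After $n$ edges, the degrees are the cluster sizes of $\Pi_{2n}$. One extra item changes each count in Section 4 by at most one, so all hypotheses and conclusions there can be read along even $n$.

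For multigraphs obtained in this way under (W1) and (W2), Theorem 3 bounds the maximum degree in terms of the mean degree. Theorem 5 describes the limiting degree distributions. Corollary 7 gives the exact relation between sparsity, degree growth and the power-law index.

A second application concerns weighted recursive trees [7]. Given positive numbers $\omega_j$, vertex $k+1$ chooses its parent $j\le k$ with probability $\omega_j/(\omega_1+\dots+\omega_k)$, independently of earlier choices. Let $\Delta_n$ be the maximum degree of the tree on $n$ vertices. For equal weights, $\Delta_n/\log n\to1/\log2\approx1.443$ almost surely [8]. Equal weights do not minimize this ratio.

**Corollary 9.** *For every deterministic sequence of positive weights with $\sum_k(\omega_1+\dots+\omega_k)^{-1}=\infty$, almost surely*
$$
\limsup_{n\to\infty}\frac{\Delta_n}{\log n}\ge c(2)\approx1.094 .
$$
*Equality holds for $\omega_j=\log(j+1)$.*

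## 6 Discussion

Apart from [9], the closest work is that of Bloem-Reddy and Orbanz [6], which builds on Griffiths and Spanò [11] and was developed for inference in [5]. They condition on the founders as in (W1), with weights derived from beta variables. Their two power-law regimes have $(a,b,\gamma)=(1,\gamma,\gamma)$ and $(1/\gamma,1,\gamma)$, both on the boundary of the region in Corollary 7.

Their Corollaries 10 and 11 write the resulting laws as beta mixtures of geometric laws and as mixed Poisson laws of the form $Y_{\beta,C}$ with gamma-distributed $C$. The latter form extends work of Berger et al. [2]. What is new in Theorems 5 and 6 is that these forms are necessary for all weights and founders satisfying (W2), and that all mixing laws occur.

For exchangeable partitions, the link between regular variation and the Sibuya law is classical [10, 12, 16]. Proposition 8 carries its Tauberian side over to the model of [9]. Our embedding is of the kind introduced for urns by Athreya and Karlin [1], and the first step in the proof of Theorem 3 is in the spirit of Borel's growth lemma. Maximum degrees of recursive trees are known for equal weights [8] and for several classes of independent, identically distributed weights [14]. We know of no earlier optimization over all weight sequences.

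The bounds do not apply to all microclustering models. The finitely exchangeable models of Betancourt, Zanella and Steorts [3] give up consistency in $n$. In return they attain, in probability, any size distribution with finite mean and positive mass at $1$. A consistent model with infinitely many clusters can escape our bounds only by abandoning (W1) or by having finite clusters. Theorem 3 makes no claim about the lower limit of $M_n/\log n$, and the necessary conditions in Theorems 5 and 6 concern limits along sample paths.

## Appendix A. Proofs of the main results

The necessary conditions in Theorems 3, 5 and 6 are proved in the embedding of Section 3.2, where the founders and weights are fixed.

### Proof of Theorem 3

Fix $0<\kappa<\mu-1$. By the hypothesis and (3.1), almost surely
$$
\kappa K(t)\le A(t)\ \text{ for large }t,\qquad \log N(t)\sim\log A(t). \tag{A.1}
$$
Put $s(t)=\log A(t)$. For $D>1$ and $d>0$, call $(D,d)$ *admissible* if for arbitrarily large $t$ there is $\delta>0$ with
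$$
s(t+\delta)=D\,s(t),\qquad \delta A'(t)\ge d\,s(t)\,e^{s(t)}. \tag{A.2}
$$

*Step 1: $(D,d)$ is admissible if $d<\log D$.* Let $v=\log D$, and let $t(u)$ be the inverse of $u=\log s(t)$ for large $t$. This inverse is continuous, piecewise $C^1$, increasing and unbounded. Off the breakpoints, $t'(u)=se^s/A'$.

If $(D,d)$ were not admissible, then $t(u+v)-t(u)\le d\,t'(u)$ for almost all $u$ beyond some $u_0$. Integrating over $[u_0,u_1]$ gives
$$
\int_{u_1}^{u_1+v}t(u)\,du-\int_{u_0}^{u_0+v}t(u)\,du\le d\,\{t(u_1)-t(u_0)\}.
$$
The first integral is at least $v\,t(u_1)$. Hence $(v-d)\,t(u_1)$ is bounded as $u_1\to\infty$, a contradiction.

*Step 2: uniform Poisson estimates.* Fix $z>1$ and $0<m<\min\{\kappa d,1/h(z)\}$. Put $\eta=d-m/\kappa>0$ and $k_\ell=e^{\ell+1}/\kappa$. Choose $B$ with $B(1-e^{-1})\ge zm+2$. We claim that almost surely, for all large integers $\ell$:

1. $P_j(B\ell)\ge zm\ell$ for every $j\le k_\ell$.
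2. Every set $\{j\le k:\omega_j\ge w\}$ with $k\le k_\ell$, $w>0$ and at least $\eta e^\ell/B$ elements contains some $j$ with $P_j(m\ell)\ge zm\ell$.

For the first claim, $\Pr(P_j(B\ell)<zm\ell)\le e^{zm\ell}\,\mathbb Ee^{-P_j(B\ell)}\le e^{-2\ell}$. The claim therefore fails with probability at most $k_\ell e^{-2\ell}$.

For the second claim, there are at most $k_\ell^2$ such sets, and they are deterministic. By (B.2), the claim fails with probability at most
$$
k_\ell^2\exp\big\{-e^{(1-mh(z))\ell+o(\ell)}\big\}.
$$
Both bounds are summable in $\ell$, so the Borel–Cantelli lemma applies.

*Step 3: if $(D,d)$ is admissible, then $\limsup M_n/\log n\ge zm/D$.* Take a large $t$ and a $\delta$ satisfying (A.2). Write $s=s(t)$, $\ell=\lfloor s\rfloor$ and $k=K(t)$. By (A.1), $k\le e^s/\kappa\le k_\ell$.

Let $I=\{j\le k:\omega_j\delta\ge ms\}$. The indices outside $I$ contribute at most $mse^s/\kappa$ to $\delta A'(t)=\sum_{j\le k}\omega_j\delta$. Therefore
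$$
\sum_{j\in I}\omega_j\delta\ge\eta se^s .
$$
If some $j\in I$ has $\omega_j\delta\ge Bs$, apply the first claim of Step 2. Otherwise $|I|\ge\eta e^s/B$, and the second claim applies. In either case some $j\le k$ has $P_j(\omega_j\delta)\ge zm\ell$.

Since $T_j\le t$, it follows that $X_j(t+\delta)\ge zm\ell$. For $n=N(t+\delta)$, (A.1) and (A.2) give $\log n\sim Ds$, which proves the assertion.

Now let $m\uparrow1/h(z)$, $d\downarrow1/(\kappa h(z))$ and $D\downarrow e^{1/(\kappa h(z))}$ along sequences with $d<\log D$. Then let $\kappa\uparrow\mu-1$ along a sequence. With $z$ chosen as a maximizer in (4.1), this gives the bound $c(\mu)$.

*Step 4: bounded average weights.* In this case $A'(t)=O(K(t))$, so $\lambda=\limsup s'(t)$ is finite by (A.1). If $\lambda=0$, then $\log N(t)=o(t)$, and (3.1) gives $\limsup M_n/\log n=\infty$.

If $\lambda>0$, fix $\varepsilon\in(0,1)$. There are arbitrarily large $t$ such that $s'(t)\ge(1-\varepsilon)\lambda$ and $s'\le(1+\varepsilon)\lambda$ on $[t,\infty)$. Define $\delta$ by $s(t+\delta)=Ds(t)$. Then
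$$
\delta s'(t)\ge\frac{1-\varepsilon}{1+\varepsilon}\,(D-1)\,s(t).
$$
Thus $(D,d)$ is admissible whenever $d<D-1$. We may now let $D\downarrow1+1/(\kappa h(z))$ in Step 3, which yields the bound $z/(h(z)+1/\kappa)$. Letting $\kappa\uparrow\mu-1$ and using (4.2) gives $c_0(\mu)$.

*Step 5: homogeneous CRMs.* The pairs (first emission time, weight) form a Poisson process with intensity
$$
\omega\,\rho(d\omega)\int_0^te^{-\omega(t-\theta)}\alpha(d\theta)\,dt .
$$
Given the times, the weights are independent. Each has a nonincreasing density with respect to the probability measure proportional to $\omega\rho(d\omega)$, and is therefore stochastically dominated by it. That measure has finite mean by (A1). Coupling with an independent sample from it shows that the average weights are almost surely bounded. ∎

### Proof of Proposition 4

Let $\kappa=\mu-1$.

(a) Put $s=e^t$ and $J=e^s$. At time $t$, the numbers of items emitted by the atoms $3\le j\le J$ are independent Poisson variables with means
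$$
x_j=\kappa\log j\cdot\log\frac{s}{\log j}\le\kappa\log\frac Jj .
$$
For fixed $u\in(0,1)$, we have $x_{\lceil uJ\rceil}\to\kappa\log(1/u)$. Dominated convergence and Lemma 10 give
$$
\frac{N(t)}J\to\kappa,\qquad \frac{K(t)}J\to\int_0^1(1-u^\kappa)\,du=\frac\kappa{1+\kappa}.
$$
Hence $n/K_n\to\mu$ and $\log N(t)\sim s$.

For $3\le j<J$, define $z_j>1$ by $\kappa h(z_j)\log(s/\log j)=1$. Then
$$
x_jh(z_j)=\log j,\qquad z_jx_j=s\,\frac{z_j}{h(z_j)}\,e^{-1/(\kappa h(z_j))}\le c(\mu)s .
$$
Fix $\lambda>1$. Convexity of $h$ and $h(1)=0$ give $h(\lambda z_j)\ge\lambda h(z_j)$. Applying (B.1) with $w=\lambda z_j$ yields
$$
\Pr\big(\mathrm{Poi}(x_j)\ge\lambda^2c(\mu)s\big)\le j^{-\lambda}\exp\big\{-(\lambda^2-\lambda)\,c(\mu)\,s\log\lambda\big\}. \tag{A.3}
$$
This is summable over $j$ and over integer $s$. By Borel–Cantelli and monotonicity of the largest size, $\limsup M_n/\log n\le\lambda^2c(\mu)$. Let $\lambda\downarrow1$.

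For the lower limit, let $z$ be a maximizer in (4.1). Fix $0<v<1/(\kappa h(z))$ and put $y=se^{-v}$. For large $s$, at least $e^y/2$ atoms have $y-1\le\log j\le y$, and each of these has $x_j\ge\kappa v(y-1)$. By (B.2), the probability that none has emitted at least $z\kappa v(y-1)$ items is at most
$$
\exp\big\{-e^{(1-\kappa vh(z))y+o(y)}\big\}.
$$
This is summable over integer $s$, so $\liminf M_n/\log n\ge z\kappa ve^{-v}$. Let $v\uparrow1/(\kappa h(z))$.

(b) The number of atoms in $[0,t]$ is almost surely asymptotic to $e^t$. Thus $\mathbb E[N(t)\mid W]\sim\kappa e^t$, and $N(t)\sim\kappa e^t$ by Lemma 10 applied conditionally on $W$.

The number of clusters with at least $r\ge1$ items at time $t$ is Poisson with mean
$$
e^t\int_0^te^{-y}\Pr(\mathrm{Poi}(\kappa y)\ge r)\,dy\le e^t\Big(\frac{\kappa}{1+\kappa}\Big)^r .
$$
For $r=1$ the two sides are asymptotically equal, so $n/K_n\to\mu$. For $r=\lceil\lambda c_0(\mu)t\rceil$ with $\lambda>1$, the bound is summable over integer $t$. Hence $\limsup M_n/\log n\le c_0(\mu)$, and Theorem 3 gives equality. ∎

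### Proof of Theorem 5

For a bounded Lipschitz function $g$,
$$
g(t)-\mathbb Eg(t+\Gamma_1/\omega)=-\int_0^\infty g'(t+y)e^{-\omega y}\,dy=-\omega^{-1}\mathbb Eg'(t+\Gamma_1/\omega).
$$
Fix $k\ge1$ and let $g_L(t)=(1-t/L)_+^k$. Applying the identity $k$ times gives
$$
\sum_{i=0}^k(-1)^i\binom ki\,\mathbb Eg_L(t+\Gamma_{r+i}/\omega)=\frac{k!}{(\omega L)^k}\Pr(t+\Gamma_{r+k}/\omega<L)\ge0 .
$$
The sums $Z_L$ of Lemma 11 are finite, because $g_L$ has bounded support and $T_j\to\infty$. That lemma gives
$$
\sum_{i=0}^k(-1)^i\binom kiq_{r+i}\ge0\qquad\text{for all }k\ge1,\ r\ge0 .
$$
By Hausdorff's moment theorem, a nonnegative sequence with these inequalities and $q_0=1$ is the moment sequence of a probability measure on $[0,1]$. This proves (4.3).

For the converse, let $x_\theta$ be the point of $[\frac1{\theta+2},1-\frac1{\theta+2}]$ nearest to $x$. Take a Poisson process of pairs $(x,\theta)$ with intensity $x_\theta^{-1}\nu(dx)\,e^\theta d\theta$. For each pair, place an atom of weight $\omega=x_\theta/(1-x_\theta)$ at $\theta$. Bounded intervals then contain finitely many atoms.

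The number of clusters with more than $r$ items at time $t$ is Poisson, with mean
$$
e^t\int\nu(dx)\int_0^te^{-y}\,\frac{1+\omega}{\omega}\Pr(\mathrm{Poi}(\omega y)>r)\,dy,\qquad \omega=\frac{x_{t-y}}{1-x_{t-y}} .
$$
The inner integrand is at most $e^{-y}(1+y)$. By dominated convergence, the inner integral tends to $x^r$ for every $x\in[0,1]$, where $0^0=1$. The mean divided by $e^t$ therefore tends to $\int x^r\nu(dx)$, and Lemma 10 gives (4.3).

If $\nu(\{0,1\})=0$, the same calculation works with $x_\theta=x$. Then $W$ is a homogeneous CRM, and it is locally finite because $\int\frac\omega{1+\omega}\rho(d\omega)=1$. ∎

### Proof of Theorem 6

(a) By (3.1), the hypothesis gives $K(t)\le t^{\beta+o(1)}$. For rational $\gamma>\beta$, take $g_L(t)=(1+t/L)^{-\gamma}$ in Lemma 11. Every $Z_L$ is then finite. With $c_j=\omega_j(L+T_j)$,
$$
g_L(T_j+\Gamma_r/\omega_j)=g_L(T_j)\,(1+\Gamma_r/c_j)^{-\gamma}.
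$$
Let $\pi_L=Z_L^{-1}\sum_jg_L(T_j)\delta_{c_j}$ and $F_r(\gamma,c)=\mathbb E[(1+\Gamma_r/c)^{-\gamma}]$. Lemma 11 says that, along a subsequence,
$$
q_r=\lim_L\int F_r(\gamma,c)\,\pi_L(dc).
$$

For $r\ge1$, the function $F_r$ extends continuously to $(0,\infty)\times[0,\infty]$. Probability measures on $[0,\infty]$ form a weakly compact set. Take subsequential limits, first in $L$ and then as $\gamma\downarrow\beta$. This produces a probability measure $\pi$ with $q_r=\int F_r(\beta,c)\,\pi(dc)$ for all $r\ge1$. By (4.4), $S$ has the law of $1+Y_{\beta,C}$ with $C\sim\pi$.

Finally, Jensen's inequality gives
$$
q_r\ge\mathbb E\big[(1+r/C)^{-\beta}\big]\ge r^{-\beta}\,\mathbb E\big[(1+1/C)^{-\beta}\big].
$$
The last expectation is positive unless $C=0$ almost surely, in which case $S=1$.

(b) Put $\vartheta_j=j^{1/\beta}$, $\ell_j=\log(j+2)$ and $d=(1-b)/a$. Then $d\ge0$ and $\beta+d=1/a\ge1$. Let $C_j$ be independent copies of $C$, and let $C_j^*$ be the point of $[1/\ell_j,\ell_j]$ nearest to $C_j$. The set $H=\{\lfloor i\log i\rfloor:i\ge3\}$ has asymptotically $J/\log J$ elements up to $J$. Define
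$$
\omega_j=\begin{cases}C_j^*/\vartheta_j,&j\notin H,\\ \vartheta_j^{\,d-1},&j\in H.\end{cases}
$$
The atoms outside $H$ will determine the limit law. Those in $H$ adjust the total number of items.

We consider the birth-time partition driven by $\sum_j\omega_j\delta_{\vartheta_j}$, and the variant in which atom $j$ emits one additional item at time $\vartheta_j$. The proof of Proposition 1 shows that the variant also satisfies (W1) and (W2).

Let $J=t^\beta$, and let $Y_j(t)$ count the Poisson emissions of atom $j\le J$ up to time $t$. For $j\notin H$, its conditional mean is $C_j^*\{(J/j)^{1/\beta}-1\}$. The processes $Y_j$ are independent, and $H$ has density zero. Bounded convergence and Lemma 10 give, almost surely,
$$
t^{-\beta}\,\#\{j\le J:Y_j(t)\ge r\}\to\Pr(Y_{\beta,C}\ge r),\qquad r\ge1 .
$$
This identifies both limit laws and shows that $K(t)\asymp t^\beta$.

Every weight satisfies $\omega_j\le\ell_j\vartheta_j^{\,d-1}$. Since $\vartheta_j^{\,d-1}=\vartheta_j^{1/a-1}/j$,
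$$
\sum_{j\le J}\omega_j(t-\vartheta_j)\le t^{1/a}\sum_{j\le J}\frac{\ell_j}j=t^{1/a+o(1)}.
$$
The indices $j\in H$ with $t/4\le\vartheta_j\le t/2$ give a matching lower bound. There are $t^{\beta+o(1)}$ of them, and each contributes order $t^d$.

Lemma 10, applied conditionally on the weights, now gives $N(t)=t^{1/a+o(1)}$. This also holds in the variant, since $\beta\le1/a$. Item $n$ therefore arrives at time $n^{a+o(1)}$. Each fixed cluster grows linearly in $t$, so the first two claims of (4.5) follow.

All conditional means at time $t$ are at most $x(t)=t^{\max(1,d)}\log(t^\beta+2)$. By (B.1), some $Y_j(t)$ exceeds $3x(t)$ with probability at most $t^\beta e^{-x(t)}$. Borel–Cantelli along integer $t$ gives $M_n\le n^{\max(a,1-b)+o(1)}$. The reverse inequality follows from $M_n\ge\max(m_{n,1},n/K_n)$. ∎

### Proof of Proposition 8

We use the time of Section 2.1. The number of clusters with more than $r$ items at time $t$ is Poisson with mean
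$$
\Phi_r(t)=\iint\Pr(\theta+\Gamma_{r+1}/\omega\le t)\,\rho(d\omega)\,\alpha(d\theta).
$$
This function is finite, continuous and unbounded. By Lemma 10, the count is almost surely asymptotic to its mean. The first cluster grows linearly in $t$, so the hypotheses give
$$
\Phi_r(t)/\Phi_0(t)\to q_r,\qquad \log\Phi_0(t)=o(t).
$$

It follows that for every $s>0$ the following transform is finite:
$$
\int e^{-t/s}\,d\Phi_r(t)=\phi_r(s)\int e^{-\theta/s}\alpha(d\theta),\qquad
\phi_r(s)=\int\Big(\frac{\omega s}{1+\omega s}\Big)^{r+1}\rho(d\omega).
$$
The left side equals $s^{-1}\int e^{-t/s}\Phi_r(t)\,dt$ and tends to infinity with $s$. Any bounded range of $t$ contributes a bounded amount. Dividing by the case $r=0$ cancels the factor involving $\alpha$ and gives $\phi_r(s)/\phi_0(s)\to q_r$.

Differentiation under the integral gives
$$
s\phi_r'(s)=(r+1)\{\phi_r(s)-\phi_{r+1}(s)\}.
$$
Hence $\phi_0$ is regularly varying with index $\sigma=1-q_1$. If $q_r>0$, then $\phi_r$ is regularly varying with index $(r+1)(1-q_{r+1}/q_r)$. This index must equal $\sigma$, because $\phi_r\sim q_r\phi_0$. Therefore
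$$
q_{r+1}=q_r\Big(1-\frac\sigma{r+1}\Big).
$$
The recursion also holds when $q_r=0$, so the law is Sibuya.

Finally, $\phi_0(s)=\int e^{-t/s}\,d\psi(t)$. By Karamata's Tauberian theorem [4, Section 1.7], $\psi$ is regularly varying at infinity with index $\sigma$. We also have $\psi(t)/t=\int e^{-tx}\bar\rho(x)\,dx$. The same theorem shows that $\int_0^x\bar\rho$ is regularly varying at $0$ with index $1-\sigma$. For $\sigma<1$, the monotone density theorem [4, Section 1.7] gives (A2). ∎

### Proof of Corollary 9

Take $f_j=2j-1$, and put item $2k$ in the cluster of the parent of vertex $k+1$. This partition satisfies (W1), and $n/K_n\to2$. The second Borel–Cantelli lemma gives (W2). Since $|M_{2n-1}-\Delta_n|\le1$, Theorem 3 gives the lower bound.

Now let $\omega_j=\log(j+1)$, so that $\omega_1+\dots+\omega_k\sim k\log k$ and the divergence condition holds. Fix $\varepsilon>0$. For $j$ beyond some $j_0$, the number of children of vertex $j$ in the tree on $n$ vertices is a sum of independent Bernoulli variables with mean at most
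$$
(1+\varepsilon)\log j\int_j^n\frac{dx}{x\log x}=(1+\varepsilon)\log j\cdot\log\frac{\log n}{\log j}.
$$
Since (B.1) applies to such sums, they satisfy the bound (A.3) with $\mu=2+\varepsilon$ and $s=\log n$.

The finitely many remaining vertices have mean degree $O(\log\log n)$. By (B.1), each has more than $\varepsilon\log n$ children with probability at most $n^{-\varepsilon+o(1)}$. Borel–Cantelli along $n=2^i$ gives $\limsup\Delta_n/\log n\le\max\{c(2+\varepsilon),\varepsilon\}$. Let $\varepsilon\downarrow0$. ∎

## Appendix B. Poisson tails and technical lemmas

Let $X$ be Poisson, or a sum of independent Bernoulli variables, with mean at most $x$. For $w>1$ we have $\mathbb Ew^X\le e^{x(w-1)}$. Markov's inequality gives
$$
\Pr(X\ge r)\le\exp\{-xh(w)-(r-wx)\log w\}. \tag{B.1}
$$
For fixed $z>1$, this bound and Stirling's formula give
$$
\Pr(\mathrm{Poi}(x)\ge zx)=\exp\{-xh(z)+o(x)\},\qquad x\to\infty. \tag{B.2}
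$$

The first lemma is a standard argument from occupancy theory; see [10].

**Lemma 10.** *Let $Y$ be a nonnegative nondecreasing process with $\operatorname{var}Y(t)\le\mathbb EY(t)$. Let $J$ be a continuous, nondecreasing, unbounded function. If $\mathbb EY(t)/J(t)\to y<\infty$, then $Y(t)/J(t)\to y$ almost surely.*

*Proof.* For large $i$, choose $t_i$ with $J(t_i)=i^2$. Chebyshev's inequality and Borel–Cantelli give $Y(t_i)/i^2\to y$. Monotonicity extends this to all $t$. ∎

In the embedding of Section 3.2, later founding times depend on the growth of earlier clusters. The next lemma handles this dependence.

**Lemma 11.** *Let $g_L:\mathbb R_+\to[0,1]$, $L\in\mathbb N$, be continuous nonincreasing functions that vanish at infinity and tend pointwise to $1$ as $L\to\infty$. Put*
$$
Z_L=\sum_jg_L(T_j),\qquad e_{L,r}(t,\omega)=\mathbb Eg_L(t+\Gamma_r/\omega).
$$
*There is a subsequence along which, almost surely on the event that $\Pi$ has a limit law and all $Z_L$ are finite,*
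$$
\frac1{Z_L}\sum_je_{L,r}(T_j,\omega_j)\to q_r\qquad\text{for every }r\ge0 .
$$

*Proof.* There are infinitely many clusters, so $Z_L\to\infty$. Let $\Gamma_{j,r}$ be the $r$th jump time of $P_j$, with $\Gamma_{j,0}=0$. Let $K_{>r}(t)$ count the clusters with more than $r$ items at time $t$. Then
$$
Z_{L,r}:=\sum_jg_L(T_j+\Gamma_{j,r}/\omega_j)=\int_0^\infty K_{>r}(t)\,(-dg_L(t)),\qquad Z_{L,0}=Z_L .
$$
The integral over $[0,t_0]$ is at most $K(t_0)$. On the stated event, $K_{>r}(t)/K(t)\to q_r$, and hence $Z_{L,r}/Z_L\to q_r$.

It remains to control the sum of the variables
$$
D_j=g_L(T_j+\Gamma_{j,r}/\omega_j)-e_{L,r}(T_j,\omega_j).
$$
Since $T_j$ depends only on $P_1,\dots,P_{j-1}$, the $D_j$ are martingale differences for the filtration $\sigma(P_1,\dots,P_j)$. They satisfy $|D_j|\le g_L(T_j)\le1$. The predictably truncated sum
$$
\sum_jD_j\,\mathbf 1\{g_L(T_1)+\dots+g_L(T_j)\le2^{i+1}\}
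$$
therefore has second moment at most $2^{i+1}$. It equals $\sum_jD_j$ on the event $\{2^i\le Z_L<2^{i+1}\}$. By Chebyshev's inequality,
$$
\Pr\Big(\Big|\sum_jD_j\Big|>\varepsilon Z_L,\ \ 2^{i_0}\le Z_L<\infty\Big)\le\varepsilon^{-2}\sum_{i\ge i_0}2^{1-i}.
$$
As $Z_L\to\infty$, the ratio $Z_L^{-1}\sum_jD_j$, set to zero when $Z_L=\infty$, tends to zero in probability. A diagonal subsequence makes the convergence almost sure for all $r$ at once. ∎

## References

1. K. B. Athreya and S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.* 39 (1968).
2. N. Berger, C. Borgs, J. T. Chayes and A. Saberi. Asymptotic behavior and distributional limits of preferential attachment graphs. *Ann. Probab.* 42 (2014).
3. B. Betancourt, G. Zanella and R. C. Steorts. Random partition models for microclustering tasks. arXiv:2004.02008.
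4. N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.
5. B. Bloem-Reddy, A. Foster, E. Mathieu and Y. W. Teh. Sampling and inference for beta neutral-to-the-left models of sparse networks. *UAI* (2018). arXiv:1807.03113.
6. B. Bloem-Reddy and P. Orbanz. Preferential attachment and vertex arrival times. arXiv:1710.02159.
7. K. A. Borovkov and V. A. Vatutin. On the asymptotic behaviour of random recursive trees in random environments. *Adv. Appl. Probab.* 38 (2006).
8. L. Devroye and J. Lu. The strong convergence of maximal degrees in uniform random recursive trees and dags. *Random Structures Algorithms* 7 (1995).
9. G. Di Benedetto, F. Caron and Y. W. Teh. Nonexchangeable random partition models for microclustering. *Ann. Statist.* 49 (2021), 1931–1957. Assumption labels follow arXiv:1711.07287.
10. A. Gnedin, B. Hansen and J. Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surv.* 4 (2007).
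11. R. C. Griffiths and D. Spanò. Record indices and age-ordered frequencies in Gibbs random partitions. arXiv:math/0701897.
12. S. Karlin. Central limit theorems for certain infinite urn schemes. *J. Math. Mech.* 17 (1967).
13. J. F. C. Kingman. The representation of partition structures. *J. London Math. Soc.* 18 (1978).
14. B. Lodewijks and M. Ortgiese. The maximal degree in random recursive graphs with random weights. arXiv:2007.05438.
15. J. Miller, B. Betancourt, A. Zaidi, H. Wallach and R. C. Steorts. Microclustering: when the cluster sizes grow sublinearly with the size of the data set. arXiv:1512.00792.
16. J. Schweinsberg. The number of small blocks in exchangeable random partitions. arXiv:0911.1793.
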